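# On the Price of Linearity in Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard estimators for off-policy evaluation are weighted sums of the logged rewards. We ask how much this restriction can cost. For bandits, and for fixed-horizon Markov decision processes with known dynamics, we construct a linear estimator whose mean squared error is within a factor $C_*\approx1.837$ of the minimax risk. This holds for every pair of policies, horizon, noise level and sample size. The constant solves a one-dimensional Gaussian variational problem, and it is exactly the worst case once logging policies may depend on past actions. For deterministic rewards the exact constant is $\pi/2$. Even with Markov logging, the loss can exceed the classical bound of $1.25$ for fixed designs.

## 1 Introduction

In off-policy evaluation, rewards logged under one policy are used to estimate the value of another. The likelihood ratio estimator (LR) multiplies each reward by an importance weight. The regression estimator (REG) does the same with empirical frequencies in place of logging probabilities. Weight clipping and self-normalization change the weights again. In each case the weights depend on the states and actions in the log, but not on the rewards. Could an estimator of a different form be much better?

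Li, Munos and Szepesvári (2014) introduced the finite-sample minimax risk for this problem, with bounded mean rewards and prescribed variance bounds. For $K$-armed bandits they showed that REG is within a factor $O(K^2)$ of this risk, and they asked for an estimator with a universal factor. For Markov decision processes (MDPs) with known dynamics, their factor is exponential in the horizon. Ma et al. (2022) obtained a universal factor for bandits with bounded rewards and no variance constraints. Wang et al. (2017) treated contextual bandits with rich context spaces. Optimality results for MDPs with unknown dynamics, such as Yin and Wang (2020), require large samples.

The statistical literature answers our question when the visited states and actions are fixed in advance. Linear estimators then lose at most the Ibragimov–Has'minskii factor, which is below $1.25$ (Donoho, 1994). Minimax weights that condition on the design are used by Kallus (2018) and Hirshberg and Wager (2021). However, conditioning gives up the benefit of randomization (Robins and Ritov, 1997). For uniform policies and $n\ll K$ samples, the conditional minimax risk is of constant order, while LR has risk $O(1/n)$. The closest work to ours is that of Chen, Valiant and Valiant (2020), on noise-free data from a known random design. Using the rounding theorem of Nesterov (1998), they approximate the best *linear* estimator within $\pi/2$, and they leave its distance from the best estimator open.

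Our main results are as follows. We first prove a minimax lower bound for every instance, and match it within $C_*\approx1.837$ by a linear estimator that can be computed by simulation. This gives the universal factor requested by Li et al., in MDPs as well as bandits. We then show that $C_*$ is the exact worst-case price of linearity, and that the price is $\pi/2$ without noise. The extremal examples use history-dependent logging. For Markov logging we show that the price is at least $1/\ln2\approx1.44$, but we do not determine it. The longer proofs are in the appendix.

## 2 Decision Processes with Known Dynamics

Consider a finite MDP with horizon $H$, known start distribution and known transition kernel. Bandits are the case of one state and $H=1$. Let $\mathcal Z$ be the set of state–action pairs, and let $w(z)$ be the expected number of visits to $z$ under the target policy. The unknown reward distribution $\Phi(\cdot|z)$ has mean $r(z)$ and variance $\sigma_\Phi^2(z)$. The value to be estimated is $v=\langle w,r\rangle$.

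The data are $n$ independent trajectories from a known logging policy. This policy may depend on earlier states and actions in the trajectory, but not on rewards. It is *Markov* if it depends only on the current state. The list $Z_1,\dots,Z_{nH}$ of visited pairs is the *design*. Given the design, the rewards $R_i\sim\Phi(\cdot|Z_i)$ are independent. Let $N(z)$ be the number of visits to $z$ and $\hat r(z)$ their average reward, with $\hat r(z)=0$ if $N(z)=0$.

After an affine change of units, the constraint $0\le r\le R_{\max}$ becomes $|r(z)|\le1$. For a nonempty compact convex set $\mathcal V\subset[0,\infty)^{\mathcal Z}$, define
$$
R_n^*:=\inf_{\hat v}\ \sup_{\Phi:\ |r|\le1,\ \sigma_\Phi^2\in\mathcal V}\mathbb E(\hat v-v)^2 .
$$
The main example is a box $\mathcal V=\{\sigma_\Phi^2\le\sigma^2\}$. Bounds on the variance of each trajectory's total reward are also covered.

An estimator is *linear* if it equals $\alpha_0+\sum_i\alpha_iR_i$, where the coefficients are arbitrary functions of the design. Let $R_n^{\rm lin}$ be the minimax risk among linear estimators. The *price of linearity* is $R_n^{\rm lin}/R_n^*$.

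Throughout, $G$ is standard normal with density $\gamma$, and $\pi=3.14\ldots$ is the number. Put
$$
\lambda:=\sup\big\{\mathbb E\varphi'(G):\ \varphi\text{ Lipschitz},\ |\varphi|\le1,\ \mathbb E\varphi'(G)^2\le1\big\},\qquad C_*:=\lambda^{-2}.
$$
For Lipschitz, compactly supported $\kappa:\mathbb R\to\mathbb R$, define
$$
k(y):=y(1-\kappa(y))+\kappa'(y),\qquad a(\kappa):=\mathbb E|k(G)|,\qquad b(\kappa):=\big(\mathbb E\kappa(G)^2\big)^{1/2}.
$$

**Lemma 1.** *Let $\kappa_\tau(y)=(1-e^{(y^2-\tau^2)/2})_+$. There is $\tau>0$ with $\int\kappa_\tau=2b(\kappa_\tau)$. For this $\tau$,*
$$
\lambda=a(\kappa_\tau)+b(\kappa_\tau)=2\gamma(\tau)+b(\kappa_\tau),
$$
*and the supremum is attained by $\varphi_*(y)=\int_0^y\kappa_\tau/b(\kappa_\tau)$.*

Numerically, $\tau\approx0.885$, $\lambda\approx0.7379$ and $C_*\approx1.837$.

### 2.1 A Minimax Lower Bound

Let $\mathcal C$ be the set of positive semidefinite matrices on $\mathcal Z$ with unit diagonal. For a vector $\alpha$ that vanishes wherever $N$ does, let
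$$
\ell(\alpha;\Sigma,\sigma^2,N):=(w-\alpha)^\top\Sigma(w-\alpha)+\sum_{z:N(z)>0}\frac{\alpha(z)^2\sigma^2(z)}{N(z)} ,
$$
and define
$$
U_n:=\sup_{\Sigma\in\mathcal C,\ \sigma^2\in\mathcal V}\ \mathbb E\min_\alpha\ell(\alpha;\Sigma,\sigma^2,N).
$$
Without the variance term, this is the semidefinite relaxation of Chen et al. (2020). We show that it bounds the risk of every estimator from below.

**Theorem 1.** *For every instance, $R_n^*\ge\lambda^2U_n$. If $\mathcal V=\{0\}$, then $R_n^*\ge\frac2\pi U_n$.*

*Proof.* We combine Gaussian rounding with the argument behind the van Trees inequality (Gill and Levit, 1995). Fix $\Sigma$ and $\sigma^2$. Draw $g\sim\mathcal N(0,\Sigma)$, set $r(z)=\varphi_*(g(z))$, and let the rewards be normal with variances $\sigma^2$. This prior is supported on the model class, and $g$ is independent of the design.

Condition on the design. Then $\hat r$ is sufficient. For observed $z$, the errors $\xi(z)=\hat r(z)-r(z)$ are independent $\mathcal N(0,\sigma^2(z)/N(z))$ variables, independent of $g$.

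Let $\alpha$ minimize $\ell$, with minimum $F$, and put $h=\Sigma(w-\alpha)$. The first-order conditions are
$$
h(z)=\alpha(z)\sigma^2(z)/N(z)\qquad\text{whenever }N(z)>0. \tag{1}
$$
Hence $F=\langle w-\alpha,h\rangle+\langle\alpha,h\rangle=\langle w,h\rangle$. Define
$$
T:=\langle w-\alpha,g\rangle-\sum_{z:N(z)>0}\alpha(z)\,\varphi_*'(g(z))\,\xi(z).
$$
Let $f$ be a smooth, compactly supported function of the observed coordinates of $\hat r$. Gaussian integration by parts in $g$ and $\xi$, followed by (1), gives
$$
\mathbb E[Tf(\hat r)]=\sum_{z:N(z)>0}\Big(h(z)-\frac{\alpha(z)\sigma^2(z)}{N(z)}\Big)\mathbb E\big[\varphi_*'(g(z))\,\partial_zf(\hat r)\big]=0 .
$$
Thus $\mathbb E[T|\hat r]=0$. Integration by parts also gives $\mathbb E[Tv]=\lambda\langle w,h\rangle=\lambda F$. Since $\mathbb E\varphi_*'(G)^2=1$, we have $\mathbb ET^2=F$. By Cauchy–Schwarz,
$$
\lambda^2F^2=\big(\mathbb E[T(v-\mathbb E[v|\hat r])]\big)^2\le F\cdot\mathbb E\big(v-\mathbb E[v|\hat r]\big)^2 .
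$$
The conditional Bayes risk is therefore at least $\lambda^2F$. Average over the design and take the supremum over $(\Sigma,\sigma^2)$.

If $\sigma^2=0$, then $\xi=0$ and the constraint on $\mathbb E\varphi'(G)^2$ is not needed. Use $\varphi(y)=\tanh(My)$ and let $M\to\infty$. Then $\mathbb E\varphi'(G)=\mathbb E[G\varphi(G)]\to\sqrt{2/\pi}$. ∎

### 2.2 A Linear Estimator

A *weighting rule* assigns to each count vector $N$ a vector $\alpha_N$ that vanishes wherever $N$ does. It defines the linear estimator $\langle\alpha_N,\hat r\rangle$. Both REG and the bandit LR estimator have this form.

**Proposition 1.** *It holds that $R_n^{\rm lin}\le U_n$.*

*Proof.* The matrix $\Sigma_r=rr^\top+\mathrm{diag}(1-r(z)^2)$ belongs to $\mathcal C$ and dominates $rr^\top$. Splitting the error, given the design, into squared bias and variance yields
$$
\mathbb E(\langle\alpha_N,\hat r\rangle-v)^2\le\mathbb E\,\ell(\alpha_N;\Sigma_r,\sigma_\Phi^2,N). \tag{2}
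$$
Weighting rules form a finite-dimensional vector space. The function $\mathbb E\ell$ is continuous, convex in the rule, and linear in $(\Sigma,\sigma^2)$ on the compact convex set $\mathcal C\times\mathcal V$. By Sion's minimax theorem, the infimum over rules of its maximum equals $U_n$. ∎

There are exponentially many count vectors, but the rule need not be tabulated. We use online gradient ascent, as Brown-Cohen (2021) does for the noise-free program.

Suppose $\mathcal V$ is a box with upper corner $\sigma^2$. Fix $\varepsilon\in(0,1]$, and set $S=|\mathcal Z|$, $J=\lceil16S^2/\varepsilon^4\rceil$ and $\Sigma_1=I$. For $j=1,\dots,J$:

1. Let $\alpha^j_N$ denote the minimizer of $\ell(\,\cdot\,;\Sigma_j+\varepsilon I,\sigma^2,N)$. For a given $N$, it solves a linear system.
2. Simulate a fresh design with counts $N_j$, and set $\delta_j=w-\alpha^j_{N_j}$.
3. Let $\Sigma_{j+1}$ be the Frobenius projection of $\Sigma_j+\frac{S\varepsilon}{H^2\sqrt J}\delta_j\delta_j^\top$ onto $\mathcal C$.

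On the real data, return $\hat v_\varepsilon=J^{-1}\sum_j\langle\alpha_N^j,\hat r\rangle$.

**Proposition 2.** *For every $\Phi$ in the class, $\mathbb E(\hat v_\varepsilon-v)^2\le C_*R_n^*+2\varepsilon H^2$, where the expectation includes the simulations.*

If $\sigma(z)\ge\sigma_0>0$ for all $z$, Theorem 1 with the all-ones matrix gives $R_n^*\ge\lambda^2H^2/(1+nH/\sigma_0^2)$. Polynomially many steps then make the additive term a small fraction of $R_n^*$.

### 2.3 The Price of Linearity

The next theorem is our main result.

**Theorem 2 (Price of Linearity).** *The following hold.*

*(i) For every instance, $R_n^{\rm lin}\le C_*R_n^*$. For deterministic rewards, $R_n^{\rm lin}\le\frac\pi2R_n^*$.*

*(ii) Neither constant can be reduced. Each is approached by instances with one state, one trajectory, a uniform target policy, a common variance bound and history-dependent logging.*

*(iii) Over instances with Markov logging and deterministic rewards, the supremum of $R_n^{\rm lin}/R_n^*$ is at least $1/\ln2$.*

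Part (i) follows from Theorem 1 and Proposition 1. Parts (ii) and (iii) are proved in Appendices A.3 and A.4.

The idea behind part (ii) is as follows. The actions are the points $x\in\{\pm1\}^d$. The design reveals $r$ almost exactly on a random hyperplane, and only noisily elsewhere. What remains to be estimated is the slope of $r$ across the hyperplane. The reward functions $r(x)=\pm x_i$ are hard for linear estimators, because a random one has the same covariance as a Gaussian linear function. A nonlinear estimator can detect such coordinates and correct for them. Along the remaining directions $x$ is nearly Gaussian, and weights built from $\kappa_\tau$ match Theorem 1. This contrast between single coordinates and spread-out directions comes from hardness of approximation (Khot et al., 2007).

## 3 Extensions

### 3.1 Contextual Bandits

A contextual bandit with a known context distribution is an MDP with $H=1$. Hence part (i) of Theorem 2 holds regardless of the numbers of contexts and actions.

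### 3.2 General Sampling Designs

Theorem 1 and Proposition 1 use only that the design has a known, finitely supported law that does not depend on $\Phi$. They therefore cover multiple logging policies, cluster sampling and sampling without replacement.

The proofs are also unchanged if $w$ is drawn together with the design and revealed. This includes the model of Chen et al. (2020), whose semidefinite estimator is thus within $\pi/2$ of the best of *all* estimators. The noise-free example in Appendix A.3 belongs to their model, so the worst-case gap between linear and arbitrary estimators there is exactly $\pi/2$.

## 4 Conclusions

When the dynamics and the logging policy are known, reweighting the rewards is minimax optimal up to the factor $C_*\approx1.837$, and this factor is sharp. The exact price remains open for Markov logging, where it lies between $1/\ln2$ and $C_*$, and for bandits with independent samples. Our arguments do not cover logging policies that react to rewards.

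## A Technical Details

Below, $|\cdot|$ is the Euclidean norm. We twice use the standard bound for projected gradient ascent (Zinkevich, 2003). If $\mathcal P$ is closed and convex and $p_{j+1}=\mathrm{Proj}_{\mathcal P}(p_j+\eta\beta_j)$, then every $p\in\mathcal P$ satisfies
$$
\sum_{j\le J}\langle p-p_j,\beta_j\rangle\le\frac{|p-p_1|^2}{2\eta}+\frac\eta2\sum_{j\le J}|\beta_j|^2. \tag{3}
$$

### A.1 Proof of Lemma 1

For feasible $\varphi$, Gaussian integration by parts gives
$$
\mathbb E\varphi'(G)=\mathbb E[\varphi(G)k(G)]+\mathbb E[\varphi'(G)\kappa(G)]\le a(\kappa)+b(\kappa).
$$
Moreover, $k\gamma=-((1-\kappa)\gamma)'$ and $(1-\kappa_\tau)\gamma=\min(\gamma,\gamma(\tau))$. Hence $a(\kappa_\tau)=2\gamma(\tau)$.

The ratio $\int\kappa_\tau/b(\kappa_\tau)$ is continuous in $\tau$. It is of order $\tau^3/\tau^{5/2}$ near zero and tends to infinity with $\tau$, so it takes the value $2$. For such a $\tau$, the function $\varphi_*$ is feasible. Writing $b=b(\kappa_\tau)$,
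$$
\mathbb E\varphi_*'(G)=\frac{b^2+\mathbb E[\kappa_\tau(G)(1-\kappa_\tau(G))]}{b}=b+\frac{\gamma(\tau)\int\kappa_\tau}{b}=b+2\gamma(\tau).\qquad∎
$$

### A.2 Proof of Proposition 2

We have $\|w\|_1=H$. Comparing with $\alpha=0$ gives $U_n\le H^2$ and $\|\delta_j\delta_j^\top\|_F=|\delta_j|^2\le2H^2/\varepsilon$. The diameter of $\mathcal C$ is at most $2S$, so (3) yields
$$
\frac1J\sum_j\delta_j^\top(\Sigma_r-\Sigma_j)\delta_j\le\frac{4SH^2}{\varepsilon\sqrt J}\le\varepsilon H^2 .
$$
The counts $N$ and $N_j$ have the same law and are both independent of $\Sigma_j$. By convexity and (2), the mean squared error is at most
$$
\frac1J\sum_j\mathbb E\,\ell(\alpha^j_{N_j};\Sigma_r,\sigma^2,N_j)\le\frac1J\sum_j\mathbb E\min_\alpha\ell(\alpha;\Sigma_j+\varepsilon I,\sigma^2,N_j)+\varepsilon H^2 .
$$
Since $(\Sigma_j+\varepsilon I)/(1+\varepsilon)\in\mathcal C$, each expectation on the right is at most $(1+\varepsilon)U_n$. Apply Theorem 1. ∎

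### A.3 Proof of Theorem 2(ii)

Fix a smooth, compactly supported $\kappa\ne0$. Write $a=a(\kappa)$, $b=b(\kappa)$ and $s=b/a$. We construct instances, indexed by $d\to\infty$, for which
$$
\liminf R_1^{\rm lin}/R_1^*\ge(a+b)^{-2}. \tag{4}
$$
Mollifications of $\kappa_\tau$ converge uniformly, and their derivatives converge in $L^1$. By Lemma 1, the right side of (4) can thus be made arbitrarily close to $C_*$. In this subsection, constants $C$ depend only on $\kappa$.

**The instance.** Let $d=2m$, with action set $\{\pm1\}^d$. Choose an integer $m_0=m^{1/6}+O(1)$ with the parity of $m$, and put $t=m_0/\sqrt m\asymp d^{-1/3}$. Draw $u$ uniformly from the vectors with $m$ entries $\pm m^{-1/2}$ and $m$ zeros. Thus $|u|=1$ and $\mathbb Euu^\top=I/d$. Define the slice
$$
L_u=\{x:\langle u,x\rangle=t\}.
$$
The logging policy draws $u$, plays every action once, and then plays every action in $L_u$ another $4^d$ times. Conditioning on the actions played so far expresses this as a history-dependent policy. The horizon does not depend on $u$. The variance bound is $\sigma^2=2^d/(sd)$.

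Let $\mu$ and $\mu_u$ denote averages over the cube and the slice. The design determines $u$, because $\mu_u(x)=tu$. We divide the value by $H$, so that the target is $\mu(r)$.

**Lemma 2.** *For large $d$, we have $\mu_u(xx^\top)\preceq2I$. Every fixed function $f$ on the cube satisfies*
$$
\mu_u(f)=\mu(f)+t\langle u,\mu(fx)\rangle+e_u,\qquad\mathbb Ee_u^2\le C\mu(f^2)/d^2.
$$
*Consequently, $\mathbb E|\mu_u(f)-\mu(f)|^2\le Ct^2\mu(|f|^2)/d$, also for vector-valued $f$.*

*Proof.* Let $\zeta$ be uniform on the vectors in $\{\pm1\}^m$ with sum $m_0$, and let $q_j=\mathbb E[\zeta_1\cdots\zeta_j]$. Multiplying by $\sum_i\zeta_i$ inside the expectation gives
$$
m_0q_j=jq_{j-1}+(m-j)q_{j+1}.
$$
Hence $q_1=m_0/m$, $q_2=(t^2-1)/(m-1)$ and $q_3=O(m_0/m^2)$. For $3\le j\le m/4$, the recurrence gives $|q_{j+1}|\le\max(|q_j|,|q_{j-1}|)$. So $|q_j|\le C/m$ for $2\le j\le m/4$. The eigenvalues of $\mu_u(xx^\top)$ are $1$, $t^2$ and $1-q_2$, which proves the first claim.

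Expand $f=\sum_Tf_Tx^T$, where $x^T=\prod_{i\in T}x_i$. Then
$$
\mu_u(x^T)=\mathbb I\{T\subset\operatorname{supp}u\}\,q_{|T|}\prod_{i\in T}\operatorname{sign}u_i .
$$
These random variables are orthogonal for distinct $T$. Since $\mathbb P(T\subset\operatorname{supp}u)\le2^{-|T|}$, each one with $|T|\ge2$ has second moment at most $\max(C/m^2,2^{-m/4})$. The terms with $|T|\le1$ are the first two terms in the lemma. Parseval's identity finishes the proof. ∎

**Step 1: linear estimators.** Take normal noise of variance $\sigma^2$ and the prior $r(x)=t\zeta_0+(1-t)\zeta_1x_i$. Here the signs $\zeta_0,\zeta_1$ and the index $i$ are independent and uniform. Fix $u$, and let $\alpha(x)$ be the total coefficient of the rewards of action $x$. The average squared error is at least
$$
E:=t^2\Big(\sum_x\alpha(x)-1\Big)^2+\frac{(1-t)^2}{d}\Big|\sum_x\alpha(x)x\Big|^2+\sigma^2\sum_{x\notin L_u}\alpha(x)^2 .
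$$
Every $\alpha$ satisfies
$$
t=-t\Big(\sum_x\alpha(x)-1\Big)+\Big\langle u,\sum_x\alpha(x)x\Big\rangle-\sum_{x\notin L_u}\alpha(x)(\langle u,x\rangle-t).
$$
Cauchy–Schwarz gives $t^2\le E\,[1+d(1-t)^{-2}+sd(1+t^2)]$. Therefore
$$
R_1^{\rm lin}\ge(1-o(1))\frac{t^2}{d(1+s)}. \tag{5}
$$

**Step 2: weights adapted to $r$.** By Lemma 2, the main task is to estimate the slope $\theta=\langle u,\mu(rx)\rangle$. We first use weights that depend on $r$ but not on $u$.

Let $\Psi(y,q)=\mathbb E\kappa(y+\sqrt{1-q}\,G)$ on $\mathbb R\times[0,1]$. Since $\Psi_q=-\Psi_{yy}/2$, each of its partial derivatives is bounded. For $|p|\le1$, define
$$
\psi_p(x)=\Psi(\langle p,x\rangle,|p|^2),\qquad\chi_p(x)=\Psi_y(\langle p,x\rangle,|p|^2),
$$
$$
B_p(x)=(1-\psi_p(x))x+\chi_p(x)p,\qquad\beta(p)=\mu(rB_p).
$$
Bessel's inequality gives $|\beta(p)|\le C$. With $Y=\langle p,x\rangle+\sqrt{1-|p|^2}\,G$, integration by parts in $G$ gives $\langle p,B_p(x)\rangle=\mathbb E_Gk(Y)$.

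Fix $\eta\in(0,1)$, and let $\mathcal P=\{p:|p|\le1,\ \|p\|_\infty\le\eta\}$. For uniform $x$, the $1$-Wasserstein distance from $\langle p,x\rangle$ to $\mathcal N(0,|p|^2)$ is at most $\sum_i|p_i|^3/|p|^2$ (Goldstein, 2010). For $p\in\mathcal P$, the law of $Y$ is therefore within $\eta$ of the standard normal. Both $|k|$ and $\kappa^2$ are Lipschitz, so $|r|\le1$ and Jensen's inequality give
$$
\langle p,\beta(p)\rangle\le a+C\eta,\qquad\mu(\psi_p^2)\le b^2+C\eta. \tag{6}
$$

Set $J=\lceil\eta^{-2}\rceil$, $p_1=0$ and $p_{j+1}=\mathrm{Proj}_{\mathcal P}(p_j+\eta\beta(p_j))$. Let $\bar\beta$ and $\bar\psi$ be the averages of $\beta(p_j)$ and $\psi_{p_j}$ over $j\le J$. By (3) and (6),
$$
\langle p,\bar\beta\rangle\le a':=a+C\eta\qquad\text{for all }p\in\mathcal P,
$$
where $a'$ does not depend on $r$ or $d$.

Clip each coordinate of $\bar\beta$ to $[-\eta a',\eta a']$ to obtain $e$, and put $c=\bar\beta-e$. Then $|e|\le a'$. Otherwise $p=e/|e|$ would lie in $\mathcal P$ and satisfy $\langle p,\bar\beta\rangle\ge|e|>a'$.

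Let $R(x)$ be the first logged reward of $x$, and define
$$
\theta^\circ=\frac1J\sum_j\Big[\mu\big(R\,\psi_{p_j}\langle u,x\rangle\big)-\langle u,p_j\rangle\,\mu(r\chi_{p_j})\Big]+\langle u,c\rangle. \tag{7}
$$
By the definition of $\beta$,
$$
\theta^\circ-\theta=-\langle u,e\rangle+\mu\big((R-r)\bar\psi\langle u,x\rangle\big).
$$
The variables $R(x)-r(x)$ are independent, centered and independent of $u$. Using $\mathbb E\langle u,x\rangle^2=1$ and (6), we obtain
$$
d\,\mathbb E(\theta^\circ-\theta)^2\le|e|^2+\mu(\bar\psi^2)/s\le a^2+b^2/s+C\eta. \tag{8}
$$

**Step 3: learning the weights from the slice.** For $x\in L_u$, let $\tilde r(x)$ be the average of the $4^d$ additional rewards, clipped to $[-1,1]$. Then $\mathbb E\mu_u((\tilde r-r)^2)\le C2^{-d}$.

Repeat Step 2 with $\hat\beta(p)=\mu_u(\tilde rB_p)$ in place of $\beta(p)$, obtaining $\hat p_j$ and $\hat c$. Define $\hat\theta$ by (7), with $p_j$, $c$ and $\mu(r\chi_{p_j})$ replaced by $\hat p_j$, $\hat c$ and $\mu_u(\tilde r\chi_{\hat p_j})$. This is a function of the data. We claim that
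$$
\hat\theta-\theta^\circ=O_P(t^2)=o_P(d^{-1/2}). \tag{9}
$$
Here $\eta$ is fixed, and all stochastic orders are uniform over the model class.

Since $\mu_u(xx^\top)\preceq2I$, the maps $\hat\beta$ and $p\mapsto\mu_u(\tilde r\chi_p)$ are bounded by $C$ and $C$-Lipschitz on the unit ball. The same holds for $p\mapsto\mu(r\chi_p)$. The points $p_j$ are deterministic and $\mu(|B_{p_j}|^2)\le Cd$, so Lemma 2 gives $|\hat\beta(p_j)-\beta(p_j)|=O_P(t)$. Projection and soft thresholding are nonexpansive. Induction over the fixed number of steps now gives
$$
|\hat p_j-p_j|=O_P(t),\qquad|\hat c-c|=O_P(t).
$$
The difference in (9) consists of the following four parts, with the last three averaged over $j$.

(a) *The term $\langle u,\hat c-c\rangle$.* Both $c$ and $\hat c$ have at most $C/\eta^2$ nonzero entries, and $\|u\|_\infty=m^{-1/2}$. This term is thus $O_P(t/\sqrt d)$.

(b) *The term $\langle u,\hat p_j\rangle[\mu(r\chi_{\hat p_j})-\mu_u(\tilde r\chi_{\hat p_j})]$.* The first factor is $O_P(d^{-1/2}+t)$. The second is $O_P(t)$, by Lemma 2 at $p_j$ and the Lipschitz bounds. The product is $O_P(t^2)$.

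(c) *The term $\mu((R-r)(\psi_{\hat p_j}-\psi_{p_j})\langle u,x\rangle)$.* Given $u$ and $\tilde r$, it is centered. By Khintchine's inequality its conditional variance is at most $C|\hat p_j-p_j|^2/d$. It is thus $O_P(t/\sqrt d)$.

(d) *The term $W(\hat p_j)-W(p_j)$*, where $W(p)=\mu(r\psi_p\langle u,x\rangle)-\langle u,p\rangle\mu(r\chi_p)$. By Khintchine's inequality, the Hessian of $W$ has operator norm at most $C$. Differentiation gives $\nabla W(p)=Q_pu$, where
$$
Q_p=\mu\big(r\chi_p(xx^\top-I)\big)+2p\,\mu(r\Psi_qx)^\top-\big(\nabla_p\,\mu(r\chi_p)\big)p^\top
$$
and $\Psi_q$ is evaluated at $(\langle p,x\rangle,|p|^2)$. The first matrix has bounded Frobenius norm, by Bessel's inequality for the functions $x_ix_l$, $i<l$. The other two have rank at most one and bounded factors. As $Q_{p_j}$ is deterministic, $\mathbb E|Q_{p_j}u|^2\le C/d$. By Taylor's theorem, this term is $O_P(t/\sqrt d+t^2)$.

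This proves (9).

**Step 4: the risk.** Let $[\,\cdot\,]$ denote clipping to $[-M/\sqrt d,M/\sqrt d]$, for a fixed $M$. In $L^2$,
$$
\|[\hat\theta]-\theta\|_2\le\|[\hat\theta]-[\theta^\circ]\|_2+\|\theta^\circ-\theta\|_2+\|[\theta]-\theta\|_2 .
$$
The first term is $o(d^{-1/2})$, by (9) and boundedness. Given the support of $u$, the variable $\theta$ is a weighted sum of independent signs with variance at most $1/m$. Hence $\mathbb E\theta^4\le12/d^2$, and the last term is at most $\sqrt{12}/(M\sqrt d)$.

Estimate $\mu(r)$ by $\mu_u(\tilde r)-t[\hat\theta]$. By Lemma 2, the error is $t(\theta-[\hat\theta])$ plus a term of $L^2$ norm $O(1/d)=o(t/\sqrt d)$. Apply (8), and let $d\to\infty$, then $M\to\infty$ and $\eta\to0$. This gives
$$
\limsup\ (d/t^2)R_1^*\le a^2+b^2/s .
$$
Since $(1+s)(a^2+b^2/s)=(a+b)^2$, comparison with (5) proves (4).

**Deterministic rewards.** Let the logging policy play only the actions in $L_u$, once each, and take $\kappa=0$. The sums over $x\notin L_u$ disappear from Step 1, so (5) holds with $s=0$. In Steps 2–4 we have $\psi_p=\chi_p=0$, so no reward outside the slice is used. Those steps give $\limsup(d/t^2)R_1^*\le(\mathbb E|G|)^2=2/\pi$. ∎

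### A.4 Proof of Theorem 2(iii)

Fix $\rho\in(0,1)$ and $H$. Take states $\{\pm1\}^d$, a single action and a uniform start state. Each transition flips each coordinate independently with probability $(1-\rho)/2$. Let $n=\lceil d^{1/4}\rceil$ and $d\to\infty$. After division by $H$, the target is again $\mu(r)$.

**Linear estimators.** Let $\Gamma=(\langle X_i,X_j\rangle/d)$ be the Gram matrix of the $nH$ visited states. Use the prior $r(x)=\epsilon\zeta_0+(1-\epsilon)\zeta_1x_i$ as in Step 1 above, now with $\epsilon=n^{-1/4}$. When $\Gamma$ is invertible, coefficients $\alpha$ incur average squared error at least
$$
\epsilon^2(\mathbf 1^\top\alpha-1)^2+(1-\epsilon)^2\alpha^\top\Gamma\alpha\ge\big(\epsilon^{-2}+(1-\epsilon)^{-2}\mathbf 1^\top\Gamma^{-1}\mathbf 1\big)^{-1}.
$$
The matrix $\mathbb E\Gamma$ is block diagonal with $n$ blocks $\Gamma_0=(\rho^{|h-h'|})$. Also $\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le(nH)^2/d\to0$. Since $\mathbf 1^\top\Gamma_0^{-1}\mathbf 1=1+(H-1)\frac{1-\rho}{1+\rho}$, we obtain
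$$
\liminf nR_n^{\rm lin}\ge\Big(1+(H-1)\frac{1-\rho}{1+\rho}\Big)^{-1}. \tag{10}
$$

**A nonlinear estimator.** Put $\mathrm{Cov}_\varrho(f)=\sum_{T\ne\emptyset}\varrho^{|T|}f_T^2$. Then $\mathrm{Cov}_{\rho^j}(f)$ is the covariance of $f$ at lag $j$ along a trajectory.

We use the Majority Is Stablest theorem (Mossel et al., 2010; O'Donnell, 2014, Section 11.7) in the following form. For $\varrho\in(0,1)$ and $\varepsilon>0$ there is $\delta>0$ such that, if $|f|\le1$ and $\sum_{T\ni i}(1-\delta)^{|T|-1}f_T^2\le\delta$ for every $i$, then
$$
\mathrm{Cov}_\varrho(f)\le\mathrm{Cov}\big(\operatorname{sign}(G-y),\operatorname{sign}(G'-y)\big)+\varepsilon .
$$
Here $G,G'$ are standard normals with correlation $\varrho$, and $y$ is chosen to match the mean of $f$. The covariance on the right equals $\frac2\pi\int_0^\varrho e^{-y^2/(1+q)}(1-q^2)^{-1/2}dq\le\frac2\pi\arcsin\varrho$. Choose one $\delta$ that works for $\varrho=\rho,\dots,\rho^{H-1}$.

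A standard energy increment (see Jones, 2016) gives a set $A$ of at most $D=D(\varepsilon,\delta)$ coordinates with the following property: for all but an $\varepsilon$ fraction of the values of $x_A$, the restriction of $r$ satisfies the hypothesis above. To see this, start from $A=\emptyset$. While the property fails, add one violating coordinate for each bad restriction. Each round adds at most $2^{|A|}$ coordinates and raises $\sum_T(1-\delta)^{|T\setminus A|}r_T^2\le1$ by at least $\varepsilon\delta^2$, so the process stops.

Averaging over restrictions gives
$$
\sum_{T\not\subset A}\varrho^{|T|}r_T^2\le\sum_{T\not\subset A}\varrho^{|T\setminus A|}r_T^2\le\frac2\pi\arcsin\varrho+2\varepsilon. \tag{11}
$$
This also holds for $\varrho=1$, by Parseval's identity.

Use the start states of $\lceil\sqrt n\rceil$ trajectories to estimate every $r_T$ with $1\le|T|\le D$. By Hoeffding's inequality, all errors are at most $n^{-1/8}$ with probability $1-o(1/n)$. Choose $\eta>0$ with $2^{D+2}\eta^2\le\varepsilon$. Let $f$ be the polynomial formed from the estimated coefficients of magnitude at least $\eta$, so that $\mu(f)=0$.

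On this event, for large $d$, at most $4/\eta^2$ coefficients are kept. Each discarded one satisfies $|r_T|\le2\eta$, so the discarded subsets of $A$ contribute at most $\varepsilon$. With (11), this gives
$$
\mathrm{Cov}_{\rho^j}(r-f)\le\frac2\pi\arcsin\rho^j+3\varepsilon+o(1),\qquad0\le j<H.
$$
Average $r-f$ over the remaining trajectories and clip the result to $[-1,1]$. Given $f$, the average is unbiased for $\mu(r)$. As $\varepsilon$ is arbitrary,
$$
\limsup nR_n^*\le\frac1H\Big(1+\frac4\pi\sum_{j\ge1}\arcsin\rho^j\Big). \tag{12}
$$
Divide (10) by (12), and let $H\to\infty$ and then $\rho\to1$. The ratio tends to
$$
\Big(\frac2\pi\int_0^1\frac{\arcsin y}{y}\,dy\Big)^{-1}=\frac1{\ln2}.\qquad∎
$$
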